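# KEEPING SCORE: A SHORT PROOF THAT SIMPLICITY AIDS PREDICTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gilboa and Samuelson show that an agent who favors simple theories learns to predict as well as one who knows the truth, whereas an agent guided by likelihood alone predicts at chance. This paper gives a short proof of their theorem, including its strongest form, in which the data contain errors that occur at an unknown rate. Their search over tolerance levels is replaced by one number per theory: its past mistakes plus its rank in the simplicity order. Both of their learning results for a random world then follow from a single lemma, proved by a telescoping sum.

**Contents**

1. Introduction
2. The Model
3. A World Without Errors
4. A World With Errors
5. Discussion
6. Appendix: Proofs

## 1 Introduction

When observations are exact, a wrong forecast refutes the theory that made it. An agent who works through a list of theories, simplest first, can be wrong only finitely often before reaching the truth. When observations contain errors, nothing is ever refuted, and even the true theory is regularly contradicted.

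How many mistakes should the agent then forgive? Must she discover the error rate before she can discover the pattern?

Gilboa and Samuelson [4] show that a preference for simplicity yields optimal prediction without errors, with errors at a known rate, and with errors at an unknown rate. These are their Propositions 1, 9 and 10, which together I take to be their main theorem.[^1] In the last and hardest case, their agent simulates her own learning at an ever finer grid of tolerance levels, looking for the most demanding level at which her choices settle down. This paper shows that she need only keep score.

### 1.1 Mistakes Plus Rank

**Example 1:** Max and Nora record whether a ferry leaves on time, and observe

$$1\quad 1\quad 0\quad 1\quad 1\quad 1\quad 1\quad 0\quad 1\quad 1.$$

They share a list of theories, headed by "always on time." The first theory that reproduces the record is fortieth on the list. Max adopts it, and will move further down the list at its first mistake. Nora adds each theory's mistakes to its position, obtaining 3 for the first theory and 40 for the fortieth, and uses a theory with the lowest total. She needs no opinion about how often ferries are delayed by accident. ■

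Nora's rule works because a false theory's score changes relative to that of the truth only when the two disagree, and it then tends to get worse. Moreover, theories far down the list begin far behind. The first fact limits the harm done by each false theory. The second allows these harms to be added up.

The ingredients have a history. The argument for exact data is Gold's [6] identification by enumeration. Nora's rule is a case of minimum description length (see Barron and Cover [1]). Bounding a probability by an exponential moment goes back at least to Chernoff [3], and Walker [8] proves Bayesian consistency by accumulating the expected one-period declines of square roots of likelihood ratios. The lemma below adapts this device. Ben-David, Pál and Shalev-Shwartz [2] use exponential weights to bound expected disagreements with the truth for finitely many theories and a known bound on the noise. Wu, Grama and Szpankowski [9] treat more general noise.

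The closest result is due to Poland and Hutter [7, Corollary 13]. For a countable class with prior weights $w$, they show that a theory maximizing weight times likelihood has total expected squared distance at most $21/w_d$ from the one-period probabilities of the truth $d$. With error rate $\varepsilon>0$ and weights proportional to $(\varepsilon/(1-\varepsilon))^{\text{rank}}$, this implies that Nora disagrees with the truth only finitely often. That fact is therefore not new. The contribution here is a direct proof, in a form that delivers both of Gilboa and Samuelson's learning results for a random world.

### 1.2 Results

Section 3 treats exact data. Here the known proof is already a few lines long. I include it for completeness and claim no improvement.

The simplification concerns data with errors, where the work in the theorem lies. Section 4.1 states the lemma. Section 4.2 derives the result for an unknown error rate, and Section 4.3 the result for a fixed tolerance. The learning results hold for every simplicity order and every way of breaking ties.

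### 1.3 What Is Saved

The original argument first shows that, for a suitable fixed tolerance, the agent's choice is likely to settle on one theory. It converts that theory's likelihood into a payoff. It then introduces a grid of tolerances and a moving window, argues that the selected tolerance converges, and repeats the payoff estimate. The present proof needs neither the theory nor the tolerance to converge. It thereby also avoids a step of the original that can fail when theories are tied in simplicity (Section 5.3).

Poland and Hutter's theorem covers far more processes, and its proof is correspondingly longer. It uses a Bayesian mixture, an entropy inequality, and successive comparisons among three predictors. None of these is needed here.

For an unknown error rate, the proof below consists of one conditional expectation and two sums. The only outside result needed for the rest of the theorem is the strong law of large numbers for independent coin tosses.

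## 2 The Model

The model is that of [4], expressed in terms of mistakes.

### 2.1 The Environment

**Observations.** In period $n=0,1,\ldots$, the agent sees a predetermined vector $x_n$ and forecasts an outcome $y_n\in\{0,1\}$. Her information is the history $h_n=((x_0,y_0),\ldots,(x_{n-1},y_{n-1}),x_n)$.

**Theories.** Fix an error rate $\varepsilon\in[0,1/2)$. A theory $t$ assigns to each history a probability $t(h)\in\{\varepsilon,1-\varepsilon\}$ that the next outcome is 1. Its *forecast* is the outcome it considers more likely. Let $m_n(t)$ be the number of its forecasts before period $n$ that were mistaken.

The outcomes are generated by a theory $d$ in the agent's set of theories $T$, and are unaffected by her choices. The mistakes of $d$ are thus independent, each with probability $\varepsilon$.

**Assumption 1** *The set $T$ is countable, and for every history some theory in $T$ makes no mistakes on that history.*

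This is Assumption 2 of [4] when $\varepsilon=0$, and Assumption 4 of [4] when $\varepsilon>0$.

**Payoffs.** At each history $h$, the agent adopts the forecast of a maximizer of a complete and transitive relation $\succsim_h$ on $T$. Her payoff in that period is the probability that this forecast is correct. Her long-run payoff is a generalized limit lying between the lower and upper limits of her average payoffs, and $P(d,\succsim)$ is its expectation.[^2]

A theory, or the agent, *dissents* in period $n$ if its forecast at $h_n$ differs from that of $d$. Put

$$\eta=\tfrac12-\varepsilon>0.$$

The agent earns $\varepsilon$ when she dissents and $1-\varepsilon$ otherwise. Hence, if her dissents have upper density at most $b$, her long-run payoff lies in the interval

$$[\,1-\varepsilon-2\eta b,\ 1-\varepsilon\,]. \tag{1}$$

### 2.2 Choosing Theories

**Simplicity.** A *simplicity order* is a complete and transitive order $\succcurlyeq^S$ on $T$ under which every theory has a finite *rank*

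$$r(t)=\#\{t'\in T: t'\succcurlyeq^S t\}.$$

Fix any such order. Then $t\succcurlyeq^S t'$ if and only if $r(t)\le r(t')$. In particular, at most $i$ theories have rank $i$.

**Likelihood.** The relation $\succsim^L$ ranks theories by their likelihood $\varepsilon^{m_n(t)}(1-\varepsilon)^{n-m_n(t)}$, with $0^0=1$. Under Assumption 1, its maximizers are the theories with no mistakes. The relation $\succsim^{LS}$ ranks by likelihood first and simplicity second. The following is needed only for $\succsim^L$.

**Assumption 2** *Whenever both forecasts occur among the maximizers, the agent chooses each with probability $1/2$, conditional on the past.*

**Tolerance.** For $\gamma\in[0,1]$, say that $t$ *passes* in period $j\ge1$ if $m_j(t)\le(1-\gamma)j$. When $\varepsilon>0$, this is equivalent to the requirement in [4] that the average log likelihood be at least $\gamma\log(1-\varepsilon)+(1-\gamma)\log\varepsilon$.

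For $k\geq1$ and history $h_n$, let $\Gamma_{\gamma,k}(t)$ count the periods $j$, with $k\le j\le n$, in which $t$ passes. The relation $\succsim^{LS,\gamma k}$ prefers higher values of $\Gamma_{\gamma,k}$ and breaks ties by simplicity.

## 3 A World Without Errors

**Proposition 1** ([4, Proposition 1]) *Let $\varepsilon=0$, let Assumption 1 hold, and let $d\in T$.*

*[1.1] $P(d,\succsim^{LS})=1$.*

*[1.2] Under Assumption 2, $P(d,\succsim^L)=1/2$. Thus $\succsim^{LS}$ strictly dominates $\succsim^L$.*

Each mistake by the first agent eliminates one of finitely many rivals of the truth. The second agent never runs out of rivals.

## 4 A World With Errors

### 4.1 Luck Runs Out

Define the *score* of a theory by

$$S_n(t)=m_n(t)+r(t),$$

and let $\Delta_n(t)$ be the number of its dissents before period $n$. Each dissent raises $S_n(t)-S_n(d)$ by $2\eta$ on average. Call the pair $(t,n)$ *lucky* if $t$ dissents in period $n$ and

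$$S_n(t)-S_n(d)\le\eta\,\Delta_n(t). \tag{2}$$

A lucky theory thus trails the truth by at most half of what its past dissents should have cost it.

**Lemma 1** *The expected number of lucky pairs is finite.*

The count includes all theories and all periods. The lemma concerns only the data, so it can be applied to any rule for choosing theories.

### 4.2 An Unknown Error Rate

Fix an enumeration of $T$. The *leader* $\ell_n$ is the first theory with the lowest score at $h_n$. It exists because scores are positive integers.

Let the agent use the leader's success rate as her tolerance. For $n\ge1$, define

$$\gamma_n=1-\frac{m_n(\ell_n)}{n},\qquad k_n=n,\qquad \succsim^*_{h_n}\;=\;\succsim^{LS,\gamma_nk_n}_{h_n},$$

and let $\succsim^*_{h_0}$ be $\succcurlyeq^S$. She thus chooses a simplest theory among those that fit at least as well as the leader.

Proposition 10 of [4] asks for a relation, independent of $\varepsilon$, that (i) earns $1-\varepsilon$ and (ii) eventually ranks any two given theories by simplicity whenever their values of $\Gamma_{\gamma,k}$ agree. The statement leaves $\gamma$ and $k$ unspecified. If they are the agent's own parameters, as in the construction in [4], then $\succsim^*$ satisfies (ii) in every period.

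A small variation satisfies (ii) for all $\gamma$ and $k$ at once. At $h_n$, take the first theory of rank greater than $n$ that makes the leader's forecast. Let $\succsim^{**}_{h_n}$ place this theory strictly on top and order all others by $\succcurlyeq^S$.

Both relations are defined from forecasts and ranks, without reference to $\varepsilon$.

**Proposition 2** ([4, Proposition 10]) *Let Assumption 1 hold.*

*[2.1] For every $d\in T$, the expected number of the agent's dissents is finite under both $\succsim^*$ and $\succsim^{**}$. Hence*

$$P(d,\succsim^*)=P(d,\succsim^{**})=1-\varepsilon.$$

*[2.2] If $n\ge1$ and $\Gamma_{\gamma_n,k_n}(t)=\Gamma_{\gamma_n,k_n}(t')$, then $t\succsim^*_{h_n}t'\iff t\succcurlyeq^S t'$.*

*[2.3] If $n\ge\max\{r(t),r(t')\}$, then $t\succsim^{**}_{h_n}t'\iff t\succcurlyeq^S t'$.*

The reason is that the lowest score never exceeds the score of the truth. Every dissent by the agent therefore requires a lucky pair.

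### 4.3 A Fixed Tolerance

Now let $\gamma<1-\varepsilon$ and $k$ be given. Write $\delta=1-\varepsilon-\gamma$, and consider the event

$$E_{\delta,k}=\{\,|m_n(d)-\varepsilon n|\le\delta n\ \text{ for all } n\ge k\,\}.$$

**Proposition 3** ([4, Proposition 9]) *Let Assumption 1 hold. For every $d\in T$,*

$$1-\varepsilon-4r(d)\delta-\Pr(E_{\delta,k}^c)\ \le\ P(d,\succsim^{LS,\gamma k})\ \le\ 1-\varepsilon.$$

*Consequently,*

$$\lim_{\gamma\nearrow1-\varepsilon}\ \liminf_{k\to\infty}\ P(d,\succsim^{LS,\gamma k})=1-\varepsilon.$$

On $E_{\delta,k}$, the agent uses only theories that are at least as simple as the truth and fit almost as well. Barring luck, such a theory can have dissented only rarely.

As in the proof in [4], $k$ is chosen after $\gamma$. Section 5.2 shows that the statement would be false with the limits unrestricted.

## 5 Discussion

Nothing in this section is needed for the proofs.

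### 5.1 What Stability Adds

Suppose the agent ignores past tests and takes a simplest theory that passes in the current period. On $E_{\delta,k}$, her choices still satisfy inequalities (3) of the Appendix for $n\ge k$, and the proof of Proposition 3 uses nothing else about them. Since $\bigcup_kE_{\delta,k}$ has probability one, she earns at least $1-\varepsilon-4r(d)\delta$.

A preference for stability is thus unnecessary for the limiting payoff. This is consistent with Example 4 of [4], where the number of misleading simple theories is chosen after $\gamma$.

Stability does improve the bound. Under $\succsim^{LS,\gamma k}$ and on $E_{\delta,k}$, the theories of rank at most $r(d)$ that have passed in every period since $k$ form a shrinking, finite, nonempty set. If the simplicity order has no ties, the agent eventually uses a single theory. The same count then gives $4\delta$ in place of $4r(d)\delta$.

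### 5.2 The Order of Limits

**Example 2:** Let $\varepsilon>0$, and let $d$ always forecast 1. For each finite set $A$ of periods, let $t_A$ forecast 1 exactly in the periods in $A$. These theories together satisfy Assumption 1. Make $d$ strictly simplest, and order the $t_A$ by their *length*, the least $i$ such that $A\subset\{0,\ldots,i-1\}$.

Under $\succsim^{LS,\gamma k}$, the agent uses $d$ until it first fails to pass in a period $j\geq k$. In each later period $n$, some theory of length at most $n$ has a perfect record, and so beats $d$ and every longer theory. She therefore uses a theory of length at most $n$, forecasts 0, and earns $\varepsilon$. Hence

$$P(d,\succsim^{LS,\gamma k})=\varepsilon+(1-2\varepsilon)\Pr\{m_j(d)\le(1-\gamma)j\ \text{ for all } j\ge k\}.$$

As $\gamma\nearrow1-\varepsilon$, this probability falls to the probability that $m_j(d)-\varepsilon j\le0$ for all $j\ge k$. The latter is zero, because a nondegenerate random walk with mean zero is almost surely unbounded above. For every fixed $k$, the payoff thus tends to $\varepsilon$. ■

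### 5.3 Ties

The proof of Proposition 10 in [4] sets $k=\lfloor n/2\rfloor$ and considers the theories that maximize $\succsim^{LS,\gamma k}$ at all of $h_k,\ldots,h_n$. It asserts that, if $\gamma>1-\varepsilon$, there are no such theories for large $n$. This can fail when many theories are equally simple.

**Example 3:** Keep the theories of Example 2, with $d$ simplest. Order the $t_A$ by their *level*, the least $j\geq0$ such that $A\subset\{0,\ldots,4^j-1\}$. Take $\gamma=1$, $n=4^j$ and $k=n/2$.

Almost surely, for all large $j$, both outcomes occur in periods $4^{j-1},\ldots,k-1$. By period $k$, then, $d$ and all theories of level below $j$ have made mistakes. The theory $t_A$ with $A=\{i<n:y_i=1\}$ has level $j$ and makes no mistakes before period $n$. It is therefore a maximizer at all of $h_k,\ldots,h_n$. ■

The score is immune to this difficulty, since every member of a large indifference class has a large rank.

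## 6 Appendix: Proofs

**Proof of Proposition 1.** Since $d$ makes no mistakes, $\succsim^{LS}$ always selects a theory with no mistakes and with rank at most $r(d)$. Each mistake by the agent permanently removes one such theory other than $d$. She therefore makes at most $r(d)-1$ mistakes, which gives [1.1].

Applying Assumption 1 to the two one-period extensions of a history shows that both forecasts occur among the maximizers of $\succsim^L$. By Assumption 2, the agent's payoffs are then independent fair draws from $\{0,1\}$. The strong law of large numbers gives [1.2]. ■

**Proof of Lemma 1.** Fix $t$ and let

$$X_n=S_n(t)-S_n(d)-\eta\Delta_n(t).$$

If $t$ does not dissent in period $n$, then $X_{n+1}=X_n$. If it does, exactly one of $t$ and $d$ makes a mistake. Conditional on $h_n$, the increment $X_{n+1}-X_n$ is then $1-\eta$ with probability $1-\varepsilon$, and $-1-\eta$ with probability $\varepsilon$.

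The function

$$\rho(\lambda)=(1-\varepsilon)e^{-\lambda(1-\eta)}+\varepsilon e^{\lambda(1+\eta)}$$

has $\rho(0)=1$ and $\rho'(0)=-\eta<0$. Fix $\lambda>0$, depending only on $\varepsilon$, with $\rho=\rho(\lambda)<1$, and put $W_n=e^{-\lambda X_n}$.

Then $\mathbb E[W_{n+1}\mid h_n]$ equals $\rho W_n$ if $t$ dissents in period $n$, and $W_n$ otherwise. If $(t,n)$ is lucky, then $t$ dissents and $W_n\ge1$. Hence

$$(1-\rho)\Pr\{(t,n)\text{ is lucky}\}\le \mathbb E W_n-\mathbb E W_{n+1}.$$

Summed over $n$, the right side telescopes to at most $W_0=e^{\lambda(r(d)-r(t))}$. Now sum over $t$. Since at most $i$ theories have rank $i$, the expected number of lucky pairs is at most

$$\frac{e^{\lambda r(d)}}{1-\rho}\sum_{i\ge1}ie^{-\lambda i}<\infty.\qquad ■$$

**Proof of Proposition 2.** A maximizer $t$ of $\succsim^*_{h_n}$ has no more mistakes than $\ell_n$ and no higher rank. Thus

$$S_n(t)\le S_n(\ell_n)\le S_n(d).$$

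If $t$ dissents, $(t,n)$ is therefore lucky. Lemma 1 and (1) give [2.1] for $\succsim^*$. Part [2.2] holds by definition.

The relation $\succsim^{**}$ is well defined. Indeed, for each $i$, the $2^i$ ways of continuing $h_n$ with the leader's forecast and then $i$ further outcomes are fitted perfectly by $2^i$ distinct theories. So infinitely many theories share the leader's forecast, while only finitely many have rank at most $n$.

Under $\succsim^{**}$ the agent dissents only when $\ell_n$ does, in which case $(\ell_n,n)$ is lucky. This gives [2.1] as before. Finally, no theory of rank at most $n$ is moved to the top at $h_n$, which gives [2.3]. ■

**Proof of Proposition 3.** By Lemma 1, the number $L$ of lucky pairs is almost surely finite. Consider a path in $E_{\delta,k}$ with $L<\infty$. Since $1-\gamma=\varepsilon+\delta$, the theory $d$ passes in every period from $k$ on. The theory $t$ used in a period $n\ge k$ must match this record through period $n$ and be at least as simple. Hence

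$$r(t)\le r(d)\qquad\text{and}\qquad m_n(t)\le(\varepsilon+\delta)n\le m_n(d)+2\delta n. \tag{3}$$

Suppose that $k\le n<N$, that this theory $t$ dissents, and that $(t,n)$ is not lucky. Then (2) fails, so (3) gives

$$\eta\Delta_n(t)<S_n(t)-S_n(d)\le2\delta N.$$

Because $\Delta_n(t)$ rises by one at each dissent of $t$, there are at most $1+2\delta N/\eta$ such periods for each $t$. Only $r(d)$ theories satisfy $r(t)\le r(d)$. The agent's dissents before period $N$ therefore number at most

$$k+L+r(d)\left(1+\frac{2\delta N}{\eta}\right).$$

Their upper density is at most $2r(d)\delta/\eta$, so by (1) her long-run payoff on this path is at least $1-\varepsilon-4r(d)\delta$. On every path it lies in $[0,1-\varepsilon]$. Taking expectations gives the stated bounds.

For each $\delta>0$, the strong law of large numbers gives $\Pr(E_{\delta,k}^c)\to0$ as $k\to\infty$, and the limit follows. ■

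[^1]: A later version appeared as [5]. All numbering, and all comments on the original proofs, refer to [4].

[^2]: The long-run payoff is bounded path by path throughout. If the generalized limit is not measurable, the results hold for both its inner and its outer expectation.
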